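# A Short Proof of the Shot-Number Accuracy Bound in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Prototypical Network labels a query by the nearest class average in an embedding space, where each average is formed from $k$ labeled examples, or shots. Cao, Law and Fidler bounded its expected accuracy from below in terms of $k$ and the inter-class and intra-class covariances. We give a shorter proof of their theorem under the same assumptions. The classification margin is a difference of two dependent squared distances, but given the classes it is also the inner product of two independent vectors. Its second moment is therefore the trace of one matrix product, and one application of the Cauchy–Schwarz inequality gives the theorem. The proof needs no formula for Gaussian fourth moments, and it at least halves both noise terms in the bound.

## 1 Introduction

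A few-shot classifier has to recognize new classes after seeing only a handful of examples of each. Prototypical Networks, or ProtoNets (Snell et al., 2017), summarize each class by the average of its embedded examples. When the shot number $k$ is small these averages are noisy, and it is natural to ask how much accuracy the noise costs.

Cao et al. (2020, Theorem 3) answer this with a lower bound on the expected accuracy for Gaussian classes with a common covariance. Their proof considers separately the squared distances from the query to two class averages. It expands the mean of each, takes the variance of each from a theorem on Gaussian quadratic forms, and then bounds the covariance between them.

In this paper we factor the difference of the two squares before taking any expectation. The two factors are independent, so none of those steps is needed. The factorization itself is known in Gaussian discriminant analysis, and was recently used for one-shot classification by Bleakley and Ramdas (2026); see Section 5. What we add is its application to this bound:

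- We prove the theorem of Cao et al. in full, using only the means and covariances of two vectors.
- The same proof gives smaller constants. In particular, one noise term now vanishes as $k\to\infty$.
- We recover the $N$-way version of the theorem, along with a form of it that is never negative.

## 2 Background

### 2.1 Problem setup

In an $N$-way, $k$-shot episode, $N$ classes are drawn i.i.d. from a distribution $\tau$. For each drawn class $c$, a support set $S_c$ of $k$ points is sampled from that class. A query $\mathbf x$ is sampled from one of the $N$ classes, chosen uniformly. Given the classes, all these samples are independent. A class that happens to be drawn twice receives two labels and two independent support sets.

### 2.2 Prototypical Networks

Fix an embedding $\phi$ with values in $\mathbb R^d$. The embedded query and the prototype of class $c$ are

$$
\mathbf z=\phi(\mathbf x),\qquad \mathbf p_c=\frac1k\sum_{\mathbf x'\in S_c}\phi(\mathbf x').
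$$

A ProtoNet predicts the label whose prototype is closest to $\mathbf z$ in Euclidean distance. Its expected accuracy $R(\phi)$ is the probability, over the whole episode, that this label is correct. We count ties as errors, so the lower bounds below hold for every tie-breaking rule.

## 3 Proposed proof

We first factor the margin and then read off the bound. As in the original theorem, we take $N=2$. Appendix A.2 treats general $N$.

### 3.1 Relating the margin to two independent vectors

**Definitions:** Let $a$ be the class of the query and $b$ the other class, so that $a,b$ are i.i.d. from $\tau$. Write $\boldsymbol\mu_c$ for the mean embedding of class $c$, and set

$$
\Sigma=\operatorname{Cov}_{c\sim\tau}(\boldsymbol\mu_c),\qquad
\boldsymbol\delta=\boldsymbol\mu_a-\boldsymbol\mu_b,\qquad
M=\mathbb E\|\boldsymbol\delta\|^4 .
$$

The vector $\boldsymbol\delta$ is the difference of two i.i.d. vectors of covariance $\Sigma$, so

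$$
\mathbb E[\boldsymbol\delta\boldsymbol\delta^T]=2\Sigma. \tag{1}
$$

**Modelling assumptions:** These are the assumptions of Cao et al. (2020). The matrix $\Sigma$ is finite, and the embeddings of class $c$ have law $\mathcal N(\boldsymbol\mu_c,\Sigma_c)$, where $\Sigma_c$ is the same matrix for every class. It may be singular, and nothing further is assumed about the law of the class means.

The prediction is correct exactly when the margin $\alpha=\|\mathbf z-\mathbf p_b\|^2-\|\mathbf z-\mathbf p_a\|^2$ is positive, so $R(\phi)=\Pr(\alpha>0)$. Factoring the difference of squares gives

$$
\alpha=\mathbf u^T\mathbf v,\qquad\text{where}\quad
\mathbf u=\mathbf p_a-\mathbf p_b,\quad
\mathbf v=2\mathbf z-\mathbf p_a-\mathbf p_b. \tag{2}
$$

We need two auxiliary facts. The first is the standard second-moment inequality.

**Proposition 1.** *If $\mathbb E[\alpha]\ge0$ and $0<\mathbb E[\alpha^2]<\infty$, then Cauchy–Schwarz gives $\mathbb E[\alpha]\le\mathbb E[\alpha\mathbf 1_{\alpha>0}]\le\sqrt{\mathbb E[\alpha^2]\Pr(\alpha>0)}$, and hence*

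$$
R(\phi)\ge\frac{\mathbb E[\alpha]^2}{\mathbb E[\alpha^2]}.
$$

**Lemma 1.** *Given $a$ and $b$, the vectors $\mathbf u$ and $\mathbf v$ are independent, with*

$$
\mathbf u\sim\mathcal N\big(\boldsymbol\delta,\ \tfrac2k\Sigma_c\big),\qquad
\mathbf v\sim\mathcal N\big(\boldsymbol\delta,\ (4+\tfrac2k)\Sigma_c\big).
$$

The lemma holds because the two prototypes have equal covariance, which makes their difference uncorrelated with their sum. The short verification is in Appendix A.1.

### 3.2 Lower bound of expected accuracy

**Theorem 2.** *Under the modelling assumptions, for every $k\ge1$,*

$$
R(\phi)\ \ge\ \frac{4\operatorname{Tr}(\Sigma)^2}{4\big[(1+1/k)^2-1\big]\operatorname{Tr}(\Sigma_c^2)+8(1+1/k)\operatorname{Tr}(\Sigma\Sigma_c)+M}. \tag{3}
$$

*In particular, the bound of Cao et al. (2020, Theorem 3) holds:*

$$
R(\phi)\ \ge\ \frac{4\operatorname{Tr}(\Sigma)^2}{8(1+1/k)^2\operatorname{Tr}(\Sigma_c^2)+16(1+1/k)\operatorname{Tr}(\Sigma\Sigma_c)+M}. \tag{4}
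$$

*Both fractions are read as $0$ if $\Sigma=0$ or $M=\infty$.*

*Proof.* We may assume $\Sigma\ne0$ and $M<\infty$. By (2), $\alpha=\mathbf u^T\mathbf v$ and $\alpha^2=\operatorname{Tr}(\mathbf u\mathbf u^T\,\mathbf v\mathbf v^T)$. By Lemma 1, we may average over $\mathbf u$ and $\mathbf v$ separately:

$$
\mathbb E[\alpha\mid a,b]=\|\boldsymbol\delta\|^2,\qquad
\mathbb E[\alpha^2\mid a,b]=\operatorname{Tr}\Big[\big(\boldsymbol\delta\boldsymbol\delta^T+\tfrac2k\Sigma_c\big)\big(\boldsymbol\delta\boldsymbol\delta^T+(4+\tfrac2k)\Sigma_c\big)\Big].
$$

Multiplying out and averaging over $a,b$ with (1) gives

$$
\mathbb E[\alpha]=2\operatorname{Tr}(\Sigma)>0,\qquad
\mathbb E[\alpha^2]=M+8\big(1+\tfrac1k\big)\operatorname{Tr}(\Sigma\Sigma_c)+\tfrac2k\big(4+\tfrac2k\big)\operatorname{Tr}(\Sigma_c^2).
$$

Since $\frac2k(4+\frac2k)=4[(1+\frac1k)^2-1]$, Proposition 1 gives (3). A product of two positive semidefinite matrices has nonnegative trace, so enlarging the two coefficients in the denominator gives (4). ∎

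The proof also shows the following.

1. The denominator of (3) equals $\mathbb E[\alpha^2]$. Proposition 1 is the only inequality used to obtain (3).

2. For $k=1,5,10$, the coefficient of $\operatorname{Tr}(\Sigma_c^2)$ in (3) is $12,\ 1.76,\ 0.84$, and it tends to $0$. In (4) it is $32,\ 11.52,\ 9.68$, and it tends to $8$. This term is thus entirely a cost of estimating the prototypes, which supports the view of Cao et al. that intra-class variance matters most when shots are few.

3. Normality serves only to make $\mathbf p_a-\mathbf p_b$ independent of $\mathbf p_a+\mathbf p_b$. The theorem remains true if the embedded query, still independent of the supports given the classes, has any law with mean $\boldsymbol\mu_a$ and covariance $\Sigma_c$.

## 4 Comparison with the original proof

Both proofs pass from two moments of $\alpha$ to a probability by the same inequality. Cao et al. derive it from the one-sided Chebyshev inequality. Almost all of their work goes into the moments, and that is the part which (2) shortens.

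| Step | Cao et al. (2020) | This paper |
|---|---|---|
| Conditional mean | Expand two squared distances and cancel their noise terms (their Lemma 1) | Inner product of two means |
| Conditional second moment | Apply a cited variance formula for Gaussian quadratic forms to each distance (their Lemma 2 and Theorem 4) | Trace of one matrix product |
| Dependence | Bound the covariance of the squared distances by Cauchy–Schwarz and AM–GM (their Lemma 2) | The factors are independent |
| Average over classes | Decompose $\operatorname{Var}(\alpha)$ by conditioning, then substitute both lemmas | Substitute (1) |

The quadratic-form formula, which is a statement about Gaussian fourth moments, is neither cited nor reproved here. The only facts about Gaussians that we use are that linear maps preserve normality and that uncorrelated jointly Gaussian vectors are independent.

## 5 Related work

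We discuss other bounds for prototype classifiers, the origin of the factorization, and earlier calculations of the moments.

**Bounds for prototype classifiers:** The bound (4), its model, and the plan of using two moments of the margin are due to Cao et al. (2020). Mukaiyama et al. (2020) follow their scheme for a ProtoNet combined with local Fisher discriminant analysis. Hou and Sato (2022) review the original derivation and prove a different bound, with further terms, that requires neither normality nor equal covariances. Luthra et al. (2026) bound the nearest-centroid error for fixed, possibly non-Gaussian classes using a fourth-moment correction. These last two results cover distributions that Theorem 2 does not. The earlier derivations of (4) that we know of all follow the original route.

**Factoring the margin:** Expressing a linear discriminant through the difference and the sum of the sample means is classical, and underlies exact error calculations for Gaussian classes such as those of John (1961) and Moran (1975). The closest argument to ours is that of Bleakley and Ramdas (2026, Theorem 2.1). For $k=d=1$ they use exactly (2), together with the independence and equal means of its factors, to show that the nearest-neighbor rule beats chance. They extend that conclusion to every dimension. We use the same device for all $k$, and to compute moments.

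**Moments of the margin:** The variance of an inner product of independent vectors is standard; see, for example, Diedrichsen et al. (2016, Eq. 26). Sorscher et al. (2022) describe few-shot error through a signal-to-noise ratio of the same margin. We claim no novelty for the conditional moments themselves. The identity in Appendix A.2 that writes $N$-way accuracy as a moment of pairwise accuracy is due to Zheng et al. (2016).

## 6 Conclusion and future work

Given the two classes, the ProtoNet margin is the inner product of two independent unbiased estimates of the difference between their means. The accuracy bound of Cao, Law and Fidler follows from this in a few lines, with better constants. The independence depends on the two prototypes having equal covariance. It would be useful to find an equally short argument for episodes in which the classes have different shot numbers or different covariances.

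## A Appendix

### A.1 Derivation details

*Proof of Lemma 1.* Given $a$ and $b$, the vectors

$$
\mathbf z\sim\mathcal N(\boldsymbol\mu_a,\Sigma_c),\qquad
\mathbf p_a\sim\mathcal N(\boldsymbol\mu_a,\tfrac1k\Sigma_c),\qquad
\mathbf p_b\sim\mathcal N(\boldsymbol\mu_b,\tfrac1k\Sigma_c)
$$

are independent. Hence $\mathbf u=\mathbf p_a-\mathbf p_b$ and $\mathbf v=2\mathbf z-\mathbf p_a-\mathbf p_b$ are jointly Gaussian. Both have mean $\boldsymbol\mu_a-\boldsymbol\mu_b$, and their covariances are $\frac2k\Sigma_c$ and $(4+\frac2k)\Sigma_c$. Their cross-covariance is $\operatorname{Cov}(\mathbf p_b)-\operatorname{Cov}(\mathbf p_a)=0$, so they are independent. ∎

### A.2 Extending to $N$ classes

Let $R_N$ be the $N$-way accuracy, and let $B$ be the right-hand side of either (3) or (4). The prediction is correct when the query has a positive margin against each of the $N-1$ rival classes. By Theorem 2, each comparison fails with probability at most $1-B$. The union bound gives

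$$
R_N\ge (N-1)B-(N-2).
$$

With $B$ taken from (4), this is the multiclass bound in the appendix of Cao et al. (2020), obtained by the same reduction.

The independence of the rivals gives more. Condition on $(a,\mathbf z,\mathbf p_a)$, and let $q$ be the conditional probability of a positive margin against one rival. The $N-1$ rival prototypes are i.i.d. and independent of $(a,\mathbf z,\mathbf p_a)$, so $R_N=\mathbb E[q^{N-1}]$, as in Zheng et al. (2016). Since $\mathbb E[q]=R_2\ge B$, Jensen's and Bernoulli's inequalities give

$$
R_N\ \ge\ B^{N-1}\ \ge\ (N-1)B-(N-2).
$$
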